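\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tow}{tow}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cna}{\mc{C}_{\mathrm{na}}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Quantum reading capacity:\\ An iterated-logarithm law for the
advantage of adaptive strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum reading, a message is stored as a sequence of channels drawn
from a collection called a memory cell, and it is recovered by probing
each channel once. We determine how large the reading capacity of a cell
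with at most $N$ channels can be if its non-adaptive reading capacity is
at most $c$ bits. The channels may have any finite dimension, and there is
no energy constraint. For every fixed $c\geq7$, the answer is
$\log N/(\log^*N-\log^*\log^*N+O(1))$, where $\log^*$ is the iterated
logarithm. When $c$ grows with $N$, the answer forms a staircase: for
every fixed integer $k\geq2$, it equals $(1/k+o(1))\log N$ throughout the
range $2\log^{(k)}N+7\leq c=o(\log^{(k-1)}N)$, where $\log^{(k)}$ is the
$k$-fold logarithm. The lower bounds come from explicit
entanglement-breaking cells that are read with zero error. The upper
bounds come from a new strong converse, which applies to all codes and all
adaptive strategies and depends only on $N$ and on the Holevo information
of a single call. On one family of our cells this converse is
asymptotically tight, while the general upper bounds of Das and Wilde and
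of Singh, Huang, and Wilde exceed the capacity by an unbounded factor.
\end{abstract}

\section{Introduction}

Classical information can be stored in the choice of a quantum channel.
This idea appeared for unitary channels in \cite{BRV00}, and it was
developed as a model of optical memories, under the name quantum reading,
in \cite{Pir11,PLG11,LP17}. An encoder selects a sequence of channels from
a memory cell, and a reader probes the sequence to recover the message.
The reading capacity is the largest number of bits per channel that can be
recovered reliably.

Das and Wilde \cite{DW19} pointed out that the reader holds both ends of
every channel, so that the output of one call can be used to prepare the
input of the next. They defined the reading capacity accordingly and
proved upper bounds on it. Using a pair of channels from \cite{HHLW10},
they also found a cell whose zero-error capacity is at least $\frac12$
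with adaptive strategies and vanishes without them. They asked whether an
advantage persists when a vanishing error is tolerated. Adaptivity was
later shown to improve error exponents in the discrimination of two
channels \cite{SHW22}. In the other direction, Pascual Abraldes and Winter
showed that it does not increase the unconstrained reading capacity of
jointly classical--quantum channels. That result is reported and rederived
by Singh, Huang, and Wilde \cite{SHW26}, who also give an efficiently
computable upper bound for general cells.

In the example of \cite{HHLW10,DW19}, each letter is written twice. The
first call produces a quantum key, and the second call, when given that
key, reveals the letter. Half of the memory is thus spent on making the
other half readable. This suggests a quantitative question: \emph{if a
cell is nearly useless to a non-adaptive reader, how much redundancy does
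an adaptive reader need?} To state it precisely, let $\Gamma(N,c)$ be the
supremum of the reading capacities of finite-dimensional cells that have
at most $N$ channels and non-adaptive reading capacity at most $c$. The
ratio $\log N/\Gamma(N,c)$ is then the least number of calls needed per
$\log N$ bits of message.

In this paper, we determine this ratio to within an additive constant, for
all $N\geq2$ and $c\geq7$. Let $K$ be the least $k\geq1$ for which $k$
applications of the logarithm bring $N$ down to at most $c+k$.
Theorem~\ref{thm:main} states that
\begin{equation}
K-5\leq\frac{\log N}{\Gamma(N,c)}\leq K+3 .
\end{equation}
For fixed $c\geq7$ and $N\to\infty$, this becomes
\begin{equation}\label{eq:law}
\Gamma(N,c)=\frac{\log N}{\log^*N-\log^*\log^*N+O(1)} .
\end{equation}
So a cell that yields at most seven bits per call to every non-adaptive
reader, even one with probes entangled across all calls, can yield almost
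$\log N$ bits per call to an adaptive reader. It must nevertheless lose a
factor that tends to infinity. We also show that the ratio converges to
the integer $k\geq2$ whenever $2\log^{(k)}N+7\leq c=o(\log^{(k-1)}N)$
(Theorem~\ref{thm:stairs}). The general upper bounds of \cite{DW19,SHW26}
do not detect the loss in \eqref{eq:law}: both are at least
$(1-o(1))\log N$ on cells whose capacity is $(1+o(1))\log N/\log^*N$
(Corollary~\ref{cor:loose}).

Our examples extend the key mechanism of \cite{HHLW10}. The keys are
mixed-state fingerprints of the letter, in the spirit of
\cite{BCWW01,GI13}, and each call exchanges a key for an exponentially
longer one. This accounts for the term $\log^*N$. The correction
$\log^*\log^*N$ is gained by using the calls that read one letter to
assemble the first key for the next.

The main work is the converse, because a general code need not repeat any
letter, and a general reader can pursue many plans in superposition. We
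show that any code of rate $R$ can be replaced by a code over smaller
alphabets, saving about $R$ bits per position and keeping nearly the same
rate. The decoder is unchanged, and the price is that the exponent of its
success probability is exponentiated. This step cannot be repeated once
the alphabets are exhausted. The scheme is modeled on round elimination in
communication complexity \cite{MNSW98}, where trade-offs involving
iterated logarithms are also known \cite{ST13}. Two ingredients are
related to the substate theorem \cite{JRS09} and the convex-split lemma
\cite{ADJ17}, and a third is sampling from a shared random list
\cite{Bro97,HJMR10}. We prove the versions that we use.

The paper proceeds as follows. Section~\ref{sec:prelim} fixes notation and
collects three lemmas. Section~\ref{sec:ladder} introduces ladder memory
cells and bounds their capacities. Section~\ref{sec:converse} proves the
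converse. Section~\ref{sec:largest} combines these results and compares
them with earlier bounds. Section~\ref{sec:conclusion} lists the questions
that remain.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and information quantities}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and
logarithms have base two. We write $\|\cdot\|$ for the operator norm,
$(\cdot)_+$ for the positive part of a Hermitian operator, and $\pi$ for a
maximally mixed state. Towers of exponentials are defined by
\begin{equation}
\tow_0(z):=z,\qquad \tow_{j+1}(z):=2^{\tow_j(z)} .
\end{equation}
The inverse of $\tow_j$ is $\log^{(j)}$, and $\log^*z$ is the least
$j\geq0$ with $z\leq\tow_j(1)$. Throughout, $N\geq2$ is an integer and
$L:=\log N$.

We use standard properties of the entropy $H$, the relative entropy $D$,
and the mutual information $I$, as presented in \cite{Wil17}. In
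particular, the Holevo information of an ensemble $\{p(x),\rho^x_B\}$ is
\begin{equation}\label{eq:radius}
I(X;B)=\min_{\sigma}\sum_xp(x)D(\rho^x\|\sigma),
\end{equation}
where the minimum is over states and is attained by the average state.

\subsection{Reading protocols and capacities}

We follow the definitions of \cite{DW19}. A memory cell is a collection
$\mc{S}=\{\mc{N}^x_{B'\to B}\}_{x\in\mc{X}}$ of quantum channels. An
adaptive strategy with $n$ calls consists of a state $\rho_{R_1B_1'}$,
channels $\mc{A}^i_{R_iB_i\to R_{i+1}B'_{i+1}}$ for $1\leq i<n$, and a
POVM $\{\Lambda^m_{R_nB_n}\}_{m\in\mc{M}}$. Taking $\mc{A}^n$ to be the
identity, we write
\begin{equation}\label{eq:run}
\mc{T}_i^x:=\mc{A}^i\circ(\operatorname{id}_{R_i}\otimes\mc{N}^x),\qquad
\rho(x^n):=(\mc{T}_n^{x_n}\circ\cdots\circ\mc{T}_1^{x_1})(\rho_{R_1B_1'}).
\end{equation}
A protocol is a strategy together with an encoding $m\mapsto x^n(m)$. Its
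rate and its success probability are
\begin{equation}
R:=\frac1n\log|\mc{M}|,\qquad
p_{\mathrm{succ}}:=\frac1{|\mc{M}|}\sum_m\Tr\{\Lambda^m\rho(x^n(m))\}.
\end{equation}
A non-adaptive strategy prepares an arbitrary state $\rho_{RB'^n}$ in
advance and measures $RB^n$ jointly.

The reading capacity $\mc{C}(\mc{S})$ is the supremum of the rates
achievable with $p_{\mathrm{succ}}\to1$ as $n\to\infty$. Restricting to
non-adaptive strategies gives $\Cna(\mc{S})$, and requiring
$p_{\mathrm{succ}}=1$ gives the zero-error capacity $\mc{Z}(\mc{S})$. The
strong converse capacity $\widetilde{\mc{C}}(\mc{S})$ is the infimum of
the rates above which $p_{\mathrm{succ}}$ must tend to zero. The Holevo
information of a single call is
\begin{equation}
\chi(\mc{S}):=\sup_{p,\,\rho_{RB'}}I(X;RB),
\end{equation}
evaluated on the ensemble $\{p(x),\mc{N}^x(\rho_{RB'})\}$. The probe
$\rho_{RB'}$ does not depend on $x$. Using the same probe in every call
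gives a classical--quantum channel, whose Holevo information is an
achievable rate \cite{Hol98,SW97}. Hence
\begin{equation}\label{eq:order}
\chi\leq\Cna\leq\mc{C}\leq\widetilde{\mc{C}},\qquad \mc{Z}\leq\mc{C}.
\end{equation}

\begin{definition}[Largest reading capacity]
For $N\geq2$ and $c>0$, let
\begin{equation}
\Gamma(N,c):=\sup\{\mc{C}(\mc{S}):|\mc{X}|\leq N,\ \Cna(\mc{S})\leq c\},
\end{equation}
where the supremum runs over cells of all finite input and output
dimensions.
\end{definition}

\subsection{Three lemmas}

The first lemma splits an operator $\mu$ into a part dominated by a given
operator $\nu$ and a remainder. Its proof is a factorization of the kind
found in \cite{Dou66}.

\begin{lemma}[Splitting]\label{lem:split}
For all $\mu,\nu\geq0$ there are $\mu_0,\mu_1\geq0$ such that
\begin{gather}
\mu\leq2(\mu_0+\mu_1),\qquad \mu_0\leq\nu,\qquad \mu_1\leq2(\mu+\nu),
\label{eq:split-op}\\
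\Tr\mu_0\leq4\Tr\mu,\qquad \Tr\mu_1\leq\Tr(\mu-\nu)_+\leq\Tr\mu .
\label{eq:split-tr}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta:=(\mu-\nu)_+$ and $G:=\nu+\Delta$, so that $\mu\leq G$. With
the inverse taken on the support, set
\begin{equation}
W_0:=\nu G^{-1}\sqrt\mu,\qquad W_1:=\Delta G^{-1}\sqrt\mu,\qquad
\mu_b:=W_bW_b^\dag .
\end{equation}
Then $W_0+W_1=\sqrt\mu$. From $\mu\leq G$ and $\nu\leq G$ we get
$\mu_0\leq\nu G^{-1}\nu\leq\nu$, and in the same way $\mu_1\leq\Delta$.
The other two relations in \eqref{eq:split-op} follow by applying
$(A\pm A')(A\pm A')^\dag\leq2AA^\dag+2A'A'^\dag$ to $\sqrt\mu=W_0+W_1$ and
to $W_1=\sqrt\mu-W_0$. If $\Pi$ projects onto the support of $\Delta$,
then $\Tr\Delta=\Tr\{\Pi(\mu-\nu)\}\leq\Tr\mu$. Finally, the triangle
inequality for the Hilbert--Schmidt norm gives
$\|W_0\|_2\leq\|\sqrt\mu\|_2+\|W_1\|_2\leq2\sqrt{\Tr\mu}$.
\end{proof}

The second lemma shows that the remainder is small when $\nu$ is the sum
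of a random sample from a family with small Holevo information.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\{\rho^x\}_{x\in S}$ be states whose Holevo information is at most
$c$ under every distribution on $S$. Let $q$ be an integer with
$2\leq q<|S|$. Choose independently a uniform element $X$ of $S$ and a
uniform $q$-element subset $Y$ of $S$. Then
\begin{equation}
\E\Tr\Big(\rho^X-\sum_{y\in Y}\rho^y\Big)_+\leq\frac{c+1}{\log((q+1)/2)} .
\end{equation}
\end{lemma}

\begin{proof}
The trace vanishes if $X\in Y$. We therefore condition on $X\notin Y$ and
on the set $Y^+:=Y\cup\{X\}$. Then $X$ is uniform on $Y^+$. Let $\bar\rho$
be the average of the $q+1$ states indexed by $Y^+$. For $x\in Y^+$, let
$\Pi_x$ project onto the positive eigenspaces of
$\rho^x-\sum_{y\in Y^+\setminus\{x\}}\rho^y$, and let
$a_x:=\Tr\{\Pi_x\rho^x\}$. The positive part of this operator has trace at
most $a_x$, and
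\begin{equation}
\Tr\{\Pi_x\bar\rho\}\leq\frac{2a_x}{q+1}\leq\frac2{q+1}.
\end{equation}
Data processing under the measurement $\{\Pi_x,I-\Pi_x\}$ gives
$D(\rho^x\|\bar\rho)\geq a_x\log((q+1)/2)-1$. The average of the left side
over $x\in Y^+$ is at most $c$, and the claim follows.
\end{proof}

The third lemma is a standard pruning of a tree. Call a nonempty set
$\mc{D}\subseteq\mc{X}^n$ \emph{regular with degrees} $d_1,\ldots,d_n$ if,
for each $i$, every prefix of length $i-1$ that occurs in $\mc{D}$ is
followed in $\mc{D}$ by exactly $d_i$ different letters. In that case
$|\mc{D}|=\prod_id_i$.

\begin{lemma}[Regular subsets]\label{lem:regular}
If $|\mc{X}|\leq N$, then every nonempty $\mc{D}\subseteq\mc{X}^n$ has a
regular subset of size at least $|\mc{D}|/(1+L)^n$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $h_d$ be the
number of prefixes of length $n-1$ that have at least $d$ continuations,
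and let $d_n$ maximize $d\,h_d$. Then
\begin{equation}
|\mc{D}|=\sum_{d=1}^Nh_d\leq d_nh_{d_n}\sum_{d=1}^N\frac1d
\leq(1+L)\,d_nh_{d_n}.
\end{equation}
Apply the induction hypothesis to the set of these $h_{d_n}$ prefixes, and
keep exactly $d_n$ continuations of each prefix that survives.
\end{proof}

\section{Ladder memory cells}\label{sec:ladder}

In this section, we construct the cells that give our lower bounds. We
then bound their non-adaptive capacity from above and their zero-error
capacity from below.

\subsection{Keys and ladders}

Let $\mc{U}$ and $\mc{W}$ be alphabets with $|\mc{U}|\geq2$. Choose
pairwise anticommuting Hermitian unitaries $\gamma_a$, indexed by
$a\in\mc{U}\cup\mc{W}$, for example by the Jordan--Wigner construction.
Define
\begin{equation}
P_a:=\left(\frac{I+\gamma_a}2\right)^{\otimes2},\qquad
\kappa_a:=\frac{P_a}{\Tr P_a},
\end{equation}
and call the space on which these operators act $\mc{H}_{\mathrm{key}}$.
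Anticommutation implies that $\Tr\gamma_a=0$ and that
$(I+\gamma_a)\gamma_{a'}(I+\gamma_a)=0$ for $a\neq a'$. Thus $P_a$
projects onto a quarter of $\mc{H}_{\mathrm{key}}$, and
$P_aP_{a'}P_a=P_a/4$. It follows that
\begin{equation}\label{eq:key}
D(\kappa_a\|\pi)=2,\qquad \|P_aP_{a'}\|=\tfrac12\quad(a\neq a').
\end{equation}

\begin{definition}[Ladder memory cell]\label{def:ladder}
Let $s,\ell,t,d$ be positive integers, and let
$g=(g_1,\ldots,g_t):\mc{U}\to\mc{W}^t$ map distinct letters to words at
Hamming distance at least $d$. Put $s_j:=\tow_j(sd)$, and suppose that
\begin{equation}\label{eq:height}
|\mc{U}|\leq\tow_{\ell+1}(sd).
\end{equation}
For $u\in\mc{U}$, define projections $\Pi_{u,j}$ on spaces $\mc{H}_j$ by
\begin{align}
\Pi_{u,1}&:=P_{g_1(u)}^{\otimes s}\otimes\cdots\otimes
P_{g_t(u)}^{\otimes s},
&\mc{H}_1&:=\mc{H}_{\mathrm{key}}^{\otimes st},\\
\Pi_{u,j}&:=P_u^{\otimes s_{j-1}},
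&\mc{H}_j&:=\mc{H}_{\mathrm{key}}^{\otimes s_{j-1}}
\quad(2\leq j\leq\ell),\\
\Pi_{u,\ell+1}&:=|u\rangle\langle u|,
&\mc{H}_{\ell+1}&:=\mathbb{C}^{\mc{U}},
\end{align}
and let $\beta_{u,j}:=\Pi_{u,j}/\Tr\Pi_{u,j}$. Let $\mc{L}^u$ be the
following channel from $\bigoplus_{j=1}^{\ell}\mc{H}_j$ to
$\mathbb{C}|{\perp}\rangle\oplus\bigoplus_{j=2}^{\ell+1}\mc{H}_j$:
\begin{equation}
\mc{L}^u(\rho):=\sum_{j=1}^\ell\Tr\{\Pi_{u,j}\rho\}\,\beta_{u,j+1}
+\Tr\Big\{\Big(I-\sum_{j=1}^\ell\Pi_{u,j}\Big)\rho\Big\}
|{\perp}\rangle\langle{\perp}| .
\end{equation}
A ladder memory cell consists of the channels
\begin{equation}
\mc{N}^{(u,w)}(\rho):=\mc{L}^u(\rho)\otimes\kappa_w^{\otimes s},
\end{equation}
where $(u,w)$ ranges over a subset $\mc{X}$ of $\mc{U}\times\mc{W}$.
\end{definition}

In words, $\mc{L}^u$ first measures the level $j$ of its input, that is,
the summand in which the input lies. It then tests for the key
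$\beta_{u,j}$ and returns the next key if the test is passed. The second
factor $\kappa_w^{\otimes s}$ is released unconditionally, and we call it
the free output. All of these channels measure and prepare, so they are
entanglement breaking. For $1\leq j\leq\ell$ and $u\neq u'$, equations
\eqref{eq:key} and \eqref{eq:height} give
\begin{equation}\label{eq:ladder}
\mc{L}^u(\beta_{u,j})=\beta_{u,j+1},\qquad
\|\Pi_{u,j}\Pi_{u',j}\|\leq2^{-s_{j-1}}=\frac1{s_j},\qquad
D(\beta_{u,j+1}\|\pi_{j+1})\leq2s_j,
\end{equation}
where $\pi_{j+1}$ is maximally mixed on $\mc{H}_{j+1}$.

\subsection{Converse bound for non-adaptive strategies}

The product of the last two bounds in \eqref{eq:ladder} is the same at
every level. This is why the following bound does not depend on $\ell$.

\begin{proposition}\label{prop:na}
In every non-adaptive protocol with $n$ calls to a ladder memory cell, the
message $M$ satisfies
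\begin{equation}\label{eq:na}
I(M;RB^n)\leq n(2s+5).
\end{equation}
Consequently, $\Cna\leq2s+5$.
\end{proposition}

\begin{proof}
Every channel of the cell begins with the same level measurement, so the
$n$ outcomes are independent of $M$. Giving them to the reader can only
increase the mutual information. It therefore suffices to prove
\eqref{eq:na} when each input lies in a fixed level and the joint state of
the inputs and the idler $R$ is independent of $M$.

Let $(U_i,W_i)$ be the $i$th letter, and let $F_i\in\{0,1\}$ indicate
whether the $i$th test is passed. Write $B_i=G_iO_i$, where $O_i$ is the
free output. Then
\begin{align}
I(M;RB^n)&=I(M;B^n|R)\\
&\leq I(MRU^nW^nF^n;B^n)\\
&=I(U^nW^nF^n;B^n)\\
&\leq\sum_{i=1}^n\big[I(U_iF_i;G_i)+I(W_i;O_i)\big].
\end{align}
The first equality holds because $I(M;R)=0$, and the first inequality
follows from the chain rule. Given $U^nW^nF^n$, the $2n$ output registers
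are in a product state that is uncorrelated with $MR$. In this state,
$G_i$ is determined by $U_iF_i$ and $O_i$ by $W_i$. This gives the second
equality and, with subadditivity of entropy, the last inequality.

By \eqref{eq:radius} and \eqref{eq:key}, $I(W_i;O_i)\leq2s$. We drop the
index $i$ and show that $I(UF;G)\leq5$. Let $j$ be the level of the input,
let $\rho$ be its reduced state, and let $p$ be the distribution of $U$.
Put
\begin{equation}
f_u:=\Pr\{F=1|U=u\}=\Tr\{\Pi_{u,j}\rho\},\qquad
e_u:=\max\{f_u-1/s_j,\,0\}.
\end{equation}
For a nonempty set $S\subseteq\mc{U}$, the operator
$\sum_{u\in S}\Pi_{u,j}$ has the same norm as the block matrix
$(\Pi_{u,j}\Pi_{u',j})_{u,u'\in S}$. By \eqref{eq:ladder}, this norm is at
most $1+(|S|-1)/s_j$ (compare \cite{TFKW13}). Taking $S=\{u:e_u>0\}$ shows
that
\begin{equation}\label{eq:excess}
\sum_ue_u\leq1 .
\end{equation}

Define an auxiliary random variable $Z$ as follows. If $F=0$, set
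$Z={\perp}$. If $F=1$, use fresh randomness to set $Z=U$ with probability
$e_U/f_U$, and set $Z=*$ otherwise. Then $\Pr\{Z=u\}=p(u)e_u$ and
$\Pr\{Z=*\}\leq1/s_j$. We find that
\begin{align}
I(UF;G)&\leq H(Z)+I(U;G|Z)\\
&=H(Z)+\Pr\{Z=*\}\,I(U;G|Z=*)\\
&\leq H(Z)+2 .
\end{align}
The first inequality holds because $F$ is a function of $Z$. The equality
holds because every value of $Z$ other than $*$ determines the state of
$G$. The last inequality follows from \eqref{eq:radius} and
\eqref{eq:ladder}. Finally, the Shannon entropy is at most the R\'enyi
entropy of order $\frac12$, so the Cauchy--Schwarz inequality and
\eqref{eq:excess} give
\begin{equation}
H(Z)\leq2\log\Big(\sqrt2+\sum_u\sqrt{p(u)e_u}\Big)
\leq2\log(\sqrt2+1)<3 .
\end{equation}
This proves \eqref{eq:na}. The bound on $\Cna$ follows from Fano's
inequality.
\end{proof}

\subsection{Zero-error adaptive protocols}

\begin{proposition}[Repetition]\label{prop:repeat}
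Let $k\geq2$ and $s\geq1$ be integers with $2\leq N\leq\tow_k(s)$. There
is a ladder memory cell $\mc{S}_{N,k,s}$ with $N$ channels such that
\begin{equation}
\Cna(\mc{S}_{N,k,s})\leq2s+5,\qquad
\mc{Z}(\mc{S}_{N,k,s})\geq\frac{\log N}k .
\end{equation}
\end{proposition}

\begin{proof}
Take $\mc{U}=\mc{W}=\{1,\ldots,N\}$, $t=d=1$, $g(u)=u$, $\ell=k-1$, and
$\mc{X}=\{(u,u):u\in\mc{U}\}$. Condition \eqref{eq:height} holds, and
Proposition~\ref{prop:na} gives the first bound. For the second, the
encoder writes each letter $k$ times. The free output of the first call is
$\beta_{u,1}$. By \eqref{eq:ladder}, the other $k-1$ calls turn this state
into $\beta_{u,k}=|u\rangle\langle u|$ with certainty.
\end{proof}

This protocol discards all but one of the free outputs for each letter.
The next one makes use of them.

\begin{proposition}[Pipelining]\label{prop:pipe}
A ladder memory cell with $t=\ell$ and $\mc{X}=\mc{U}\times\mc{W}$
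satisfies $\mc{Z}\geq\frac1\ell\log|\mc{U}|$.
\end{proposition}

\begin{proof}
Let the message be $(u_1,\ldots,u_h)\in\mc{U}^h$, and fix dummy letters
$u_0$ and $u_{h+1}$. The codeword has blocks $a=0,\ldots,h$, each of
length $\ell$, and the $j$th letter of block $a$ is
$(u_a,g_j(u_{a+1}))$. Whatever the inputs are, the free outputs of block
$a$ together form the state $\beta_{u_{a+1},1}$. The reader submits this
state to the first call of block $a+1$ and passes each resulting key to
the next call. The last call of that block returns $u_{a+1}$ with
certainty. The rate is $\frac{h}{(h+1)\ell}\log|\mc{U}|$, and we let
$h\to\infty$.
\end{proof}

\section{A fundamental limit on adaptive reading}\label{sec:converse}

We now consider an arbitrary memory cell with $|\mc{X}|\leq N$ and
$\chi\leq c$. Fix an adaptive strategy with $n$ calls, including its POVM,
and recall the notation \eqref{eq:run}. The strategy stays the same
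throughout the argument, and only the codewords change. We use the
assumption on $\chi$ only through the following consequence of data
processing: for every $i$ and every state $\sigma$, the states
$\{\mc{T}_i^x(\sigma)\}_x$ have Holevo information at most $c$ under every
distribution.

\subsection{Reducing the alphabets}

\begin{definition}[Boxes and accessible messages]
A box is a set $\mc{B}=\mc{X}_1\times\cdots\times\mc{X}_n$ with nonempty
$\mc{X}_i\subseteq\mc{X}$. Its volume is
$v(\mc{B}):=\frac1n\log|\mc{B}|$. A message $m$ is $T$-accessible from
$\mc{B}$ if $\Tr\{\Lambda^m\rho(x^n)\}\geq2^{-nT}$ for some
$x^n\in\mc{B}$. We call such a word a witness for $m$.
\end{definition}

Because $\{\Lambda^m\}$ is a POVM, one word is a witness for at most
$2^{nT}$ messages. So if at least $2^{nr}$ messages are $T$-accessible
from $\mc{B}$, then
\begin{equation}\label{eq:count}
r\leq v(\mc{B})+T .
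\end{equation}
The next lemma lowers the volume by nearly $r$, at the cost of
exponentiating $T$.

\begin{lemma}[Alphabet reduction]\label{lem:reduce}
Let $T\geq1$, $\xi\in(0,1]$, and $r\in\mathbb{R}$, and put
\begin{equation}
T':=(c+2)\,2^{(T+6)/\xi},\qquad \eta:=T'+\log(1+L).
\end{equation}
Suppose that at least $2^{nr}$ messages are $T$-accessible from a box
$\mc{B}$. Then at least $2^{n(r-\eta)}$ messages are $T'$-accessible from
some box $\mc{B}'$ with
\begin{equation}
v(\mc{B}')\leq v(\mc{B})-r+\xi L+\eta .
\end{equation}
\end{lemma}

The idea is to replace the $i$th letter of a codeword by one of a few
randomly selected letters that can follow the same prefix. If each prefix
has $d_i$ continuations, a common random ordering places most of the
selections, whatever the prefix, in an alphabet that is smaller by a
factor of about $d_i$. The replacement leaves a small remainder. Branches
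that contain many remainders are too light to account for a success
probability of $2^{-nT}$.

\begin{proof}
Write $\mc{B}=\prod_i\mc{X}_i$ and $\lambda:=\log(1+L)$, and set
\begin{equation}
\delta:=2^{-(T+4)/\xi},\qquad
\tau:=\Big\lceil\frac{c+2}\delta\Big\rceil+1,\qquad q:=2^\tau .
\end{equation}

\emph{Step 1: a regular code.} Assign one witness to each accessible
message. At least $2^{n(r-T)}$ distinct words are used. For each of them,
keep one message $m(x^n)$ to which it was assigned, so that distinct words
have distinct messages. By Lemma~\ref{lem:regular}, these words contain a
regular set $\mc{D}$ with
\begin{equation}\label{eq:size}
|\mc{D}|=\prod_{i=1}^nd_i\geq2^{n(r-T-\lambda)} .
\end{equation}
Let $S(x^{i-1})\subseteq\mc{X}_i$ be the set of the $d_i$ letters that
follow the prefix $x^{i-1}$ in $\mc{D}$. Let $X^n$ be uniform on $\mc{D}$.
By regularity, $X_i$ is uniform on $S(X^{i-1})$ given $X^{i-1}$.

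\emph{Step 2: smaller alphabets.} Order each $\mc{X}_i$ uniformly at
random, independently of the other orderings and of $X^n$. Let $\mc{Y}_i$
be the set of letters whose rank is at most $q^2|\mc{X}_i|/d_i$. This set
is nonempty because $d_i\leq|\mc{X}_i|$. Let $Y^0(x^{i-1})$ consist of the
first $\min\{q,d_i\}$ elements of $S(x^{i-1})$, and put
$Y(x^{i-1}):=Y^0(x^{i-1})\cap\mc{Y}_i$. We claim that, for every fixed
prefix and every fixed $\sigma\geq0$,
\begin{equation}\label{eq:remainder}
\E\Tr\Big(\mc{T}_i^{X}(\sigma)
-\sum_{y\in Y(x^{i-1})}\mc{T}_i^y(\sigma)\Big)_+\leq\delta\Tr\sigma ,
\end{equation}
where the expectation is over the $i$th ordering and an independent
uniform $X\in S(x^{i-1})$.

By homogeneity, we may take $\Tr\sigma=1$. If $d_i\leq q$, then
$\mc{Y}_i=\mc{X}_i$ and $Y(x^{i-1})=S(x^{i-1})$, so the left side
vanishes. If $d_i>q$, then $Y^0(x^{i-1})$ is a uniform $q$-element subset
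of $S(x^{i-1})$. The rank in $\mc{X}_i$ of its last element has mean
\begin{equation}
q\,\frac{|\mc{X}_i|+1}{d_i+1}\leq q\,\frac{|\mc{X}_i|}{d_i}.
\end{equation}
By Markov's inequality, $Y(x^{i-1})\neq Y^0(x^{i-1})$ with probability at
most $1/q$. The trace in \eqref{eq:remainder} never exceeds one, so
Lemma~\ref{lem:sample} bounds its expectation by
\begin{equation}
\frac1q+\frac{c+1}{\tau-1}\leq\frac{c+2}{\tau-1}\leq\delta .
\end{equation}

\emph{Step 3: branches.} For every prefix $x^i$ occurring in $\mc{D}$ and
every $b^i\in\{0,1\}^i$, we define an operator $\sigma(x^i,b^i)\geq0$. For
$i=0$, it is the initial state. Given $\sigma=\sigma(x^{i-1},b^{i-1})$,
apply Lemma~\ref{lem:split} to
\begin{equation}
\mu=\mc{T}_i^{x_i}(\sigma),\qquad
\nu=\sum_{y\in Y(x^{i-1})}\mc{T}_i^y(\sigma),
\end{equation}
and set $\sigma(x^i,b^i):=\mu_{b_i}$. This operator depends only on $x^i$,
$b^i$, and the first $i$ orderings.

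For $x^n\in\mc{D}$ and $b\in\{0,1\}^n$, let $Z_i:=Y(x^{i-1})$ if $b_i=0$
and $Z_i:=Y(x^{i-1})\cup\{x_i\}$ if $b_i=1$. In both cases,
\eqref{eq:split-op} gives
$\mu_{b_i}\leq4\sum_{y\in Z_i}\mc{T}_i^y(\sigma)$. The maps $\mc{T}_i^y$
are linear and positive, so induction on $i$ yields
\begin{align}
\rho(x^n)&\leq2^n\sum_{b\in\{0,1\}^n}\sigma(x^n,b),\label{eq:cover}\\
\sigma(x^n,b)&\leq4^n\sum_{y^n\in Z_1\times\cdots\times Z_n}\rho(y^n).
\label{eq:dominate}
\end{align}
With $|b|$ denoting the number of ones in $b$, we also have
\begin{equation}\label{eq:weight}
\Tr\sigma(x^n,b)\leq4^n,\qquad \E\Tr\sigma(X^n,b)\leq4^n\delta^{|b|}.
\end{equation}
Indeed, by \eqref{eq:split-tr}, each step multiplies the trace by at most
four. At a step with $b_i=1$, condition on $X^{i-1}$ and the first $i-1$
orderings. This fixes $\sigma(X^{i-1},b^{i-1})$, and then
\eqref{eq:split-tr} and \eqref{eq:remainder} show that the expected trace
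is multiplied by at most $\delta$.

\emph{Step 4: choosing a branch.} Put
$f_b(x^n):=\Tr\{\Lambda^{m(x^n)}\sigma(x^n,b)\}$. Each $x^n\in\mc{D}$ is a
witness for $m(x^n)$, so \eqref{eq:cover} gives
$2^{-nT}\leq2^n\sum_b\E f_b(X^n)$. Hence there is a fixed string $b$ with
\begin{equation}\label{eq:branch}
\E f_b(X^n)\geq2^{-n(T+2)} .
\end{equation}
Comparison with \eqref{eq:weight} shows that
$\delta^{|b|}\geq2^{-n(T+4)}$, which means that
\begin{equation}\label{eq:few}
|b|\leq\xi n .
\end{equation}
Now fix orderings for which \eqref{eq:branch} holds with the expectation
taken over $X^n$ alone. Let $\mc{B}'$ be the box whose $i$th factor is
$\mc{Y}_i$ if $b_i=0$ and $\mc{X}_i$ if $b_i=1$. By \eqref{eq:few} and
$d_i\leq N$,
\begin{equation}
|\mc{B}'|\leq|\mc{B}|\,q^{2n}\prod_{i:\,b_i=0}\frac1{d_i}
\leq\frac{|\mc{B}|\,q^{2n}N^{\xi n}}{|\mc{D}|}.
\end{equation}
Together with \eqref{eq:size}, this gives
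\begin{equation}\label{eq:volume}
v(\mc{B}')\leq v(\mc{B})-r+\xi L+(T+2\tau)+\lambda .
\end{equation}

\emph{Step 5: new witnesses.} Since $f_b\leq4^n$, inequality
\eqref{eq:branch} implies that $f_b(x^n)\geq\frac12\,2^{-n(T+2)}$ for a
fraction at least $\frac12\,2^{-n(T+4)}\geq2^{-n(T+5)}$ of the words in
$\mc{D}$. For each such word, the sum in \eqref{eq:dominate} has at most
$(q+1)^n\leq2^{n(\tau+1)}$ terms, and all of its words lie in $\mc{B}'$.
One of them therefore satisfies
\begin{equation}
\Tr\{\Lambda^{m(x^n)}\rho(y^n)\}
\geq2^{-n(T+3)}\,4^{-n}\,2^{-n(\tau+1)}=2^{-n(T+\tau+6)} .
\end{equation}
The messages $m(x^n)$ are distinct. By \eqref{eq:size}, at least
$2^{n(r-(2T+5)-\lambda)}$ messages are thus $(T+\tau+6)$-accessible from
$\mc{B}'$.

It remains to compare constants. Let $E:=(c+2)/\delta$. Then
$E\geq2^{T+5}\geq T+8$, $\tau\leq E+2$, and $T'\geq4E$. Each of $T+2\tau$,
$2T+5$, and $T+\tau+6$ is therefore at most $T'$. In view of
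\eqref{eq:volume}, this proves the lemma.
\end{proof}

\subsection{Strong converse bound}

\begin{theorem}\label{thm:converse}
Let $\mc{S}$ be a memory cell with at most $N$ channels and
$\chi(\mc{S})\leq c$. Let $k\geq2$ be an integer, let $\xi\in(0,1]$, and
define
\begin{equation}\label{eq:T}
T_0:=1,\qquad T_{j+1}:=(c+2)\,2^{(T_j+6)/\xi}.
\end{equation}
Every adaptive protocol with $n$ calls and $p_{\mathrm{succ}}\geq2^{1-n}$
has rate
\begin{equation}\label{eq:converse}
R\leq\Big(\frac1k+\xi\Big)\log N+2k\big(T_{k-1}+\log(1+\log N)\big).
\end{equation}
In particular, the right side is an upper bound on
$\widetilde{\mc{C}}(\mc{S})$.
\end{theorem}

\begin{proof}
Put $\eta:=T_{k-1}+\log(1+L)$ and $r_j:=R-(j+1)\eta$. Since
$p_{\mathrm{succ}}\geq2\cdot2^{-n}$, a fraction at least $2^{-n}$ of the
messages are decoded correctly with probability at least $2^{-n}$. So at
least $2^{n(R-1)}\geq2^{nr_0}$ messages are $T_0$-accessible from
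$\mc{B}_0:=\mc{X}^n$.

The sequence $T_j$ is increasing. Applying Lemma~\ref{lem:reduce} a total
of $k-1$ times, we obtain boxes $\mc{B}_1,\ldots,\mc{B}_{k-1}$ such that
at least $2^{nr_j}$ messages are $T_j$-accessible from $\mc{B}_j$, and
\begin{equation}
r_j\leq v(\mc{B}_j)-v(\mc{B}_{j+1})+\xi L+\eta\qquad(0\leq j\leq k-2).
\end{equation}
For the last box, \eqref{eq:count} gives
$r_{k-1}\leq v(\mc{B}_{k-1})+\eta$. Adding these $k$ inequalities and
using $v(\mc{B}_0)\leq L$, we arrive at
\begin{equation}
kR-\frac{k(k+1)}2\,\eta\leq L+k\xi L+k\eta .
\end{equation}
This implies \eqref{eq:converse}, because $(k+3)/2\leq2k$.
\end{proof}

\section{The largest advantage of adaptive strategies}\label{sec:largest}

We now show that the bounds of the last two sections match.

\subsection{The iterated-logarithm law}

\begin{theorem}\label{thm:main}
Let $N\geq2$ and $c\geq7$, and let $K$ be the least integer $k\geq1$ such
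that $N\leq\tow_k(c+k)$. Then
\begin{equation}\label{eq:main}
K-5\leq\frac{\log N}{\Gamma(N,c)}\leq K+3 .
\end{equation}
In particular, for fixed $c\geq7$ and $N\to\infty$,
\begin{equation}\label{eq:main-asymptotic}
\frac{\log N}{\Gamma(N,c)}=\log^*N-\log^*\log^*N+O(1).
\end{equation}
\end{theorem}

\begin{proof}
Put $z:=c+K-1$. If $K\geq2$, the minimality of $K$ gives
\begin{equation}\label{eq:minimal}
N>\tow_{K-1}(z).
\end{equation}

\emph{Achievability.} Let $s:=\lfloor(c-5)/2\rfloor\geq1$, so that
$2s+5\leq c<2s+7$. By Proposition~\ref{prop:na}, every ladder memory cell
with this value of $s$ has $\Cna\leq c$.

If $K\leq5$, then $c+K<2s+12\leq\tow_3(s)$. Hence $N\leq\tow_{K+3}(s)$,
and Proposition~\ref{prop:repeat} gives $\Gamma(N,c)\geq L/(K+3)$.

Now let $K\geq6$, and put
\begin{equation}
e:=\lceil K/2\rceil,\qquad d:=K-e+1,\qquad b:=\lfloor L/(e+1)\rfloor .
\end{equation}
By \eqref{eq:minimal}, $L\geq2^{K+6}\geq(e+1)(K+3)$. In particular,
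$2^b\geq K$. Take $\mc{W}=\mathbb{F}_{2^b}$ and $\mc{U}=\mc{W}^e$, and let
$g$ be a Reed--Solomon code of length $K$ and dimension $e$. Its minimum
distance is $d$. We have $d\geq4$ and $K\leq2d-1$, and therefore
\begin{equation}
c+K<2s+2d+6\leq2sd+8\leq2^{sd}.
\end{equation}
Thus $|\mc{U}|\leq N\leq\tow_{K+1}(sd)$, which is \eqref{eq:height} with
$\ell=t=K$. The cell with $\mc{X}=\mc{U}\times\mc{W}$ has
$2^{b(e+1)}\leq N$ channels, and Proposition~\ref{prop:pipe} gives
\begin{equation}
\mc{Z}\geq\frac{eb}K\geq\frac{b(e+1)}{K+2}\geq\frac{L-(e+1)}{K+2}
\geq\frac L{K+3}.
\end{equation}
The second inequality uses $K\leq2e$, the third uses the definition of
$b$, and the fourth uses $L\geq(e+1)(K+3)$.

\emph{Converse.} There is nothing to prove unless $K\geq6$. In that case
$z\geq\max\{c,K,12\}$. Let $\mc{S}$ have at most $N$ channels and
$\Cna(\mc{S})\leq c$, so that $\chi(\mc{S})\leq c$ by \eqref{eq:order}. We
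apply Theorem~\ref{thm:converse} with $k:=K-3$ and $\xi:=K^{-2}$.

To estimate $T_{k-1}$, put $V_j:=2K^2(T_j+6)$. Then $V_0=14K^2$, and
\eqref{eq:T} gives
\begin{equation}\label{eq:V}
V_{j+1}\leq2K^2(c+8)\,2^{V_j/2}.
\end{equation}
For $j=0$, this yields
\begin{equation}
V_1\leq2z^2(z+8)\,2^{7z^2}\leq2^{8z^2}\leq\tow_2(z).
\end{equation}
For $j\geq1$, we have $T_j\geq c+2$ and hence
$2K^2(c+8)\leq V_j\leq2^{V_j/2}$. So \eqref{eq:V} gives
$V_{j+1}\leq2^{V_j}$. Using \eqref{eq:minimal} and $K-1=k+2$, we conclude
that
\begin{equation}
T_{k-1}\leq V_{k-1}\leq\tow_k(z)<\log L .
\end{equation}
This also shows that $\log L\geq2^z\geq\max\{K,64\}$. The last term of
\eqref{eq:converse} is therefore at most
\begin{equation}
6K\log L\leq\frac{6(\log L)^4}{K^2}\leq\frac L{K^2}.
\end{equation}
It follows that
\begin{equation}
\widetilde{\mc{C}}(\mc{S})\leq\Big(\frac1k+\frac2{K^2}\Big)L
\leq\frac L{k-2}=\frac L{K-5},
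\end{equation}
which completes the proof of \eqref{eq:main}.

\emph{Asymptotics.} For $y\geq1$ we have $\log^*\tow_j(y)=j+\log^*y$. For
$K\geq2$, the definition of $K$ thus implies
\begin{equation}
K-1+\log^*(c+K-1)\leq\log^*N\leq K+\log^*(c+K).
\end{equation}
For fixed $c$, this says that $\log^*N=K+\log^*K+O(1)$. In particular,
$K/\log^*N\to1$, so $\log^*K=\log^*\log^*N+O(1)$. Equation
\eqref{eq:main-asymptotic} follows.
\end{proof}

Below seven bits, we obtain the order of growth but not the constant.

\begin{corollary}\label{cor:small}
For every fixed $c>0$, we have $\Gamma(N,c)=\Theta(\log N/\log^*N)$ as
$N\to\infty$, with constants that may depend on $c$.
\end{corollary}

\begin{proof}
Since $\Gamma$ is nondecreasing in $c$, only the lower bound for $c<7$
remains to be shown. Let $k:=\log^*N$ and $\theta:=c/7$. Modify
$\mc{S}_{N,k,1}$ so that each call acts with probability $\theta$ and
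otherwise returns its input unchanged, with a flag showing which case
occurred. The set of active calls is independent of the message. Given
this set, a non-adaptive strategy is a non-adaptive strategy for the
original cell, in which the returned inputs belong to the idler. By
\eqref{eq:na}, its mutual information is at most $7\theta n$, so
$\Cna\leq c$.

In an adaptive protocol, let the encoder write each letter
$\lceil2k/\theta\rceil$ times, and let the reader resubmit every returned
input. The letter is recovered unless fewer than $k$ of these calls are
active. By Chebyshev's inequality, this flagged event has probability at
most $2/k$. Coding for the resulting erasure channel achieves the rate
$(1-2/k)L/\lceil2k/\theta\rceil$.
\end{proof}

\subsection{The staircase}

When $c$ grows with $N$, the additive uncertainty in \eqref{eq:main} can
be removed over wide ranges of $c$.

\begin{theorem}\label{thm:stairs}
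Fix an integer $k\geq2$. Let $c=c(N)$ satisfy $c\geq2\log^{(k)}N+7$ and
$c=o(\log^{(k-1)}N)$ as $N\to\infty$. Then
\begin{equation}
\lim_{N\to\infty}\frac{\Gamma(N,c)}{\log N}=\frac1k .
\end{equation}
\end{theorem}

\begin{proof}
For achievability, apply Proposition~\ref{prop:repeat} with
$s=\lceil\log^{(k)}N\rceil$. For large $N$, we have $s\geq1$,
$N\leq\tow_k(s)$, and $2s+5\leq c$.

For the converse, fix $\xi\in(0,1]$. We claim that the sequence
\eqref{eq:T} satisfies
\begin{equation}
T_j=o(\log^{(k-j)}N)\qquad(1\leq j\leq k-1).
\end{equation}
This holds for $T_1=(c+2)2^{7/\xi}$ by assumption. Suppose that it holds
for some $j$ with $1\leq j\leq k-2$. Since $c+2\leq T_j$, we have
$\log T_{j+1}=O(T_j)=o(\log^{(k-j)}N)$. Hence
$T_{j+1}=(\log^{(k-j-1)}N)^{o(1)}$, which proves the claim for $j+1$.

In particular, $T_{k-1}=o(L)$. Theorem~\ref{thm:converse} and
\eqref{eq:order} now give $\limsup_N\Gamma(N,c)/L\leq1/k+\xi$, and we let
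$\xi\to0$.
\end{proof}

\begin{remark}
In Theorems~\ref{thm:main} and~\ref{thm:stairs}, the achievability parts
bound $\mc{Z}$ from below and $\Cna$ from above. The converse parts bound
$\widetilde{\mc{C}}$ and assume only a bound on $\chi$. Both theorems
therefore remain true if, in the definition of $\Gamma$, one replaces
$\mc{C}$ by $\mc{Z}$ or $\widetilde{\mc{C}}$, replaces $\Cna$ by $\chi$,
or admits only entanglement-breaking channels.
\end{remark}

\subsection{Comparison with earlier upper bounds}

The general converse of \cite[Theorem~2]{DW19} states that
\begin{equation}\label{eq:DW}
\mc{C}(\mc{S})\leq\sup_{\{p(x),\rho^x_{RB'}\}}
\big[I(X;B|R)-I(X;B'|R)\big],
\end{equation}
where the probe may depend on $x$, and the two terms are evaluated after
and before $\mc{N}^x$ acts. The converse of \cite[Corollary~1]{SHW26}
states that
\begin{equation}\label{eq:SHW}
\mc{C}(\mc{S})\leq\inf_{\mc{R}}\max_x\widehat D(\mc{N}^x\|\mc{R}),
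\end{equation}
where the infimum is over channels and $\widehat D$ is the
Belavkin--Staszewski relative entropy. On states, $\widehat D\geq D$, with
equality when the states commute. It also obeys the chain rule \cite{FF21}
\begin{equation}\label{eq:chain}
\widehat D(\mc{N}(\rho)\|\mc{R}(\sigma))
\leq\widehat D(\mc{N}\|\mc{R})+\widehat D(\rho\|\sigma).
\end{equation}

\begin{corollary}\label{cor:loose}
Let $k\geq3$ and $N=\tow_k(1)$. For the cell $\mc{S}_{N,k,1}$, the right
sides of \eqref{eq:DW} and \eqref{eq:SHW} are both at least
$\log N-2\log\log N$. However, as $k\to\infty$,
\begin{equation}
\mc{C}(\mc{S}_{N,k,1})=(1+o(1))\frac{\log N}{\log^*N}.
\end{equation}
\end{corollary}

\begin{proof}
We have $k=\log^*N$, so the value of the capacity follows from
Proposition~\ref{prop:repeat} and from Theorem~\ref{thm:main} with $c=7$.

In this cell, $\ell=k-1$ and $s_{\ell-1}=\log\log N$. Let $X$ be uniform,
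let $R$ be trivial, and for $x=(u,u)$ choose the probe
$\rho^x=\beta_{u,\ell}$. The output reveals $x$, so $I(X;B)=\log N$. By
\eqref{eq:key},
\begin{equation}
D(\rho^x\|\pi_\ell)=\widehat D(\rho^x\|\pi_\ell)=2\log\log N .
\end{equation}
Equation \eqref{eq:radius} then gives $I(X;B')\leq2\log\log N$, which
proves the claim about \eqref{eq:DW}. For every channel $\mc{R}$,
equations \eqref{eq:radius} and \eqref{eq:chain} give
\begin{equation}
\log N\leq\max_xD(\mc{N}^x(\rho^x)\|\mc{R}(\pi_\ell))
\leq\max_x\widehat D(\mc{N}^x\|\mc{R})+2\log\log N,
\end{equation}
which proves the claim about \eqref{eq:SHW}.
\end{proof}

On this cell, both earlier bounds credit every call with the gain of a
reader who already holds the last key. Theorem~\ref{thm:converse} also
accounts for the redundancy that a code must contain for the reader to
obtain that key.

\section{Conclusion}\label{sec:conclusion}

We have determined, to within an additive constant, the least number of
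calls per $\log N$ bits that an adaptive reader needs, optimized over
finite-dimensional cells with at most $N$ channels and non-adaptive
capacity at most $c$, for every $c\geq7$. For fixed $c$, this number is
$\log^*N-\log^*\log^*N+O(1)$. In the ranges covered by
Theorem~\ref{thm:stairs}, it converges to an integer. The lower and upper
bounds on the capacity meet even though the former use only
entanglement-breaking channels and zero-error codes, while the latter
allow arbitrary channels and exponentially small success probabilities.

Several questions remain. We have not determined the leading constant in
the transitions between consecutive steps of the staircase, or in
Corollary~\ref{cor:small} for $c<7$. We have also not tried to optimize
the threshold seven. The dimensions of our cells grow quickly with $N$,
and it would be useful to know the corresponding law under a constraint on
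the input dimension or on the energy of the probes.

\end{document}
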